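\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\CM}{\mathcal{C}_M}
\newcommand{\Rec}{\operatorname{Rec}}
\newcommand{\Gate}{\operatorname{Gate}}

\title{Key-Interval Labels: Exact 4-Connected Grid Distances\\ among $h$ Obstacles from About $\sqrt{h}$ Profiles per Cell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Key-Interval A* answers a grid query by propagating arrival-cost profiles over key intervals. We ask how many profiles each cell must keep so that a distance query needs no search, only a match between a profile of the start and a profile of the target. For a connected, unit-cost, 4-connected map with $h$ interior obstacles and $\kappa$ key intervals, we prove that $O(\sqrt h\log^{7/2}h+\log\kappa)$ profiles per cell suffice, whatever the number $n$ of cells. Some maps need $\Omega(\sqrt h)$. The construction also gives exact hub labels of size $O(\sqrt h\log^{7/2}h+\log^2 n)$. The square root does not come from small separators: on some maps, every graph that preserves the distances between key points has treewidth $\Omega(h)$. It comes from a general theorem on undirected planar graphs with unique shortest paths. If the shortest paths between some terminals, cut at the terminals, have $m$ distinct pieces, then $O(\sqrt m\log^2m)$ hubs per terminal suffice, however often the pieces cross.
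\end{abstract}

\section{Introduction}

A grid map usually has far more cells than obstacles. Key-Interval A* (KIA*) \citep{sui} exploits this by searching only on key intervals, the vertical runs of free cells at which the shape of free space changes. A state of KIA* is one cell of a key interval together with a cost, and it describes a V-shaped arrival-cost profile over the whole interval. States of this kind go back to the router of \citet{hetzel}. A state reached from $s$ and a state reached from $t$ on the same interval combine into an $s$--$t$ path. Each cell could therefore keep some of its states permanently, and a query could simply compare two lists. How long must the lists be?

Such lists are distance labels \citep{gppr}, closely related to hub labels \citep{chkz}. Existing bounds are of two kinds. The first depends on the number $n$ of cells. Planar separators give $O(\sqrt n)$ hubs \citep{gppr}, and \citet{aj} and \citet{ra} recently obtained labels of $\widetilde O(n^{1/3})$ bits for unweighted planar graphs, where $\widetilde O$ hides polylogarithmic factors. Their main step pays for the square root of the length of a separator path, which grows with the resolution of the map. The second kind depends on the number $h$ of obstacles. Rectilinear distances can be routed through a nonplanar graph with $\widetilde O(h)$ nodes \citep{ckv,ckt,ciw,wang}, and storing the distances to all of its nodes gives labels with $\widetilde O(h)$ entries. We know of no earlier exact bound that is sublinear in $h$. Making that graph planar can create quadratically many crossings, which cancels the gain from separators. Sparsity alone does not help either, since bounded-degree graphs on $m$ vertices may need $m^{1-o(1)}$ hubs per vertex \citep{kuv}.

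We show that the answer is $\sqrt h$, up to logarithmic terms. For connected, unit-cost, 4-connected maps, our contributions are: (1) exact labels with $O(\sqrt h\log^{7/2}h+\log\kappa)$ states per cell, where $\kappa$ is the number of key intervals, and exact hub labels of size $O(\sqrt h\log^{7/2}h+\log^2n)$; (2) a worst-case lower bound of $\Omega(\sqrt h)$ for both; and (3) maps on which every exact graph abstraction of the key points has treewidth $\Omega(h)$. The upper bound improves the near-linear dependence on $h$ quadratically. It also improves on $\widetilde O(n^{1/3})$ bits whenever $h\le n^{2/3-\varepsilon}$ for a fixed $\varepsilon>0$. The main tool, Theorem~\ref{thm:hubs}, is not specific to grids. For example, it gives $\widetilde O(\sqrt m)$ hubs for Euclidean distances between the vertices of a polygonal domain with $m$ visibility edges, when hubs may be arbitrary free points.

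\section{Preliminaries and Notation}

A \emph{map} is a finite set $V\subseteq\mathbb Z^2$ of $n$ traversable cells, and all other cells are blocked. Cells of $V$ at Manhattan distance one are joined by an edge of unit cost. We assume that the resulting graph $G$ is connected. We write $\C(a,b)$ for the distance in $G$ and $\CM(a,b)$ for the Manhattan distance. An \emph{obstacle} is a bounded 8-connected component of blocked cells, and $h$ is the number of obstacles. In asymptotic bounds, $\log x$ means $\log_2(2+x)$.

An \emph{interval} is a maximal vertical run of traversable cells. Two intervals are \emph{direct neighbors} if they lie in adjacent columns and share a row. This relation defines the \emph{interval graph} $R$. The intervals visited by a shortest path form a simple path in $R$, because leaving an interval and returning costs more than moving inside it.

The cycle rank of $R$ is $h$. Indeed, the bounded faces of $G$ are its unit squares and one face per obstacle. Two neighbors with $o$ common rows account for $o$ horizontal edges and $o-1$ unit squares, so passing from $G$ to $R$ lowers the cycle rank by the number of unit squares.

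\citet{sui} marks certain boundary cells as \emph{key points} and calls the $\kappa$ intervals containing them \emph{key intervals}. The components of $R$ that remain when key intervals are deleted are the \emph{non-key components}. Our upper bounds use only two facts, which follow from Theorem~1 and Lemma~1 of that paper.
\begin{itemize}
\item[(F1)] An interval with two direct neighbors on the same side is key.
\item[(F2)] If $s$ and $t$ lie in the same non-key component, then $\C(s,t)=\CM(s,t)$.
\end{itemize}

\begin{definition}[Profile Labeling]
A \emph{profile labeling} assigns to each cell $s$ a set $L(s)$ of cells of key intervals. Each $v\in L(s)$ is stored with its interval and the cost $\C(s,v)$, and is called a \emph{state}. The labeling is \emph{exact} if
\begin{equation}\label{eq:query}
\C(s,t)=\min\bigl\{\C(s,v)+|v.y-v'.y|+\C(v',t)\;:\;v\in L(s),\ v'\in L(t)\text{ in the same interval}\bigr\}
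\end{equation}
for all $s,t$ that do not lie in the same non-key component.
\end{definition}

The excluded pairs are answered by (F2), so each cell also stores its coordinates and the name of its non-key component, if it has one. Every term in \eqref{eq:query} is the length of a walk, so exactness requires only that some term be at most $\C(s,t)$. A \emph{hub labeling} assigns to each vertex a set of vertices so that the sets of any $s$ and $t$ share a vertex of a shortest $s$--$t$ path.

Two pairs \emph{alternate} in a cyclic order if they occur as $a,b,a',b'$, where the pairs are $\{a,a'\}$ and $\{b,b'\}$. If $Y$ is a tree in a plane graph, contracting $Y$ to a point orders the edges leaving $Y$ cyclically. The Jordan curve theorem gives the following.
\begin{itemize}
\item[(F3)] If $Y_1$ and $Y_2$ are disjoint connected vertex sets outside $Y$, then two edges from $Y$ to $Y_1$ never alternate with two edges from $Y$ to $Y_2$.
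\end{itemize}

\section{Preprocessing}

Preprocessing reduces the map to a plane graph with $O(h\log h)$ terminals, and breaks ties so that shortest paths between terminals turn only at terminals. The ingredients are classical: open and closed corridors \citep{kmm,ciw}, and the Steiner points and gateways of \citet{ckv} and \citet{ckt}. We need them in a form where the chosen paths are the unique shortest paths of one plane graph, so we give full proofs.

\subsection{Junctions and Corridors}

A \emph{chain} is a walk $(I_0,\ldots,I_r)$ in $R$. Let $O_i$ be the set of rows common to $I_{i-1}$ and $I_i$. The \emph{greedy path} from row $y_0=y$ of $I_0$ crosses into $I_i$ at the row $y_i\in O_i$ nearest to $y_{i-1}$, and stops on entering $I_r$. Its length is $g(y)=r+\sum_i|y_i-y_{i-1}|$. For $r\ge1$, the chain is \emph{open} if $O=\bigcap_iO_i$ is nonempty, and \emph{closed} otherwise.

\begin{lemma}[Chain Traversal]\label{lem:chain}
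\leavevmode
\begin{enumerate}
\item[(a)] The cheapest path along the chain from row $y$ of $I_0$ to row $y'$ of $I_r$ costs $g(y)+|y_r-y'|$.
\item[(b)] If the chain is open, then $y_r$ is the row of $O$ nearest to $y$, and $g(y)=r+|y-y_r|$.
\item[(c)] If it is closed, then $y_r$ does not depend on $y$, and some $a\in O_1$ satisfies $g(y)=|y-a|+g(a)$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $z\in O_i$ satisfies $|y_{i-1}-z|=|y_{i-1}-y_i|+|y_i-z|$. Hence $|y_{i-1}-z|+|z-y'|$ is minimized over $O_i$ at $z=y_i$, for every $y'$. Part (a) follows by induction.

As long as $O_1\cap\cdots\cap O_i$ is nonempty, induction shows that $y_i$ is its row nearest to $y$ and that $y_{i-1}$ lies between $y$ and $y_i$. This gives (b).

For (c), let $j$ be the first index at which the intersection becomes empty. Then $O_j$ lies entirely on one side of $O'=O_1\cap\cdots\cap O_{j-1}$. Let $a$ be the end of $O'$ facing $O_j$. For every $y$, the row $y_j$ is the end of $O_j$ facing $O'$, and the vertical cost up to it is
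$|y-y_{j-1}|+|y_{j-1}-a|+|a-y_j|=|y-a|+|a-y_j|$.
\end{proof}

If $h\ge1$, repeatedly deleting leaves from $R$ leaves its \emph{core}. The \emph{junctions} are the intervals of degree at least three in the core, together with one leftmost core interval. All of them are key by (F1). The junctions cut the core into chains, which we call \emph{corridors}. Since $\sum(\deg-2)=2h-2$ over the core, there are fewer than $2h$ junctions and fewer than $3h$ corridors. If $h=0$, there are no junctions. In both cases, deleting the junctions from $R$ leaves trees, called \emph{pockets}. Each pocket is attached to junctions by at most two edges of $R$.

\subsection{Rail Graph}

An open corridor never reverses its horizontal direction, because distinct intervals of one column share no row. Each row of $O$ therefore crosses it in a straight line.

\begin{definition}[Rail Graph]
For $h\ge1$, the \emph{rail graph} $H$ consists of the cells and vertical edges of the junctions, and of the following edges for each corridor with distinct ends. An open corridor contributes one straight edge, a \emph{rail}, in each row of $O$. A closed corridor, oriented arbitrarily, contributes one edge, a \emph{bypass}, drawn along the greedy path from the row $a$ of Lemma~\ref{lem:chain}(c). Each edge has the length of its drawing. The \emph{anchors} are the endpoints of the bypasses and of the top and bottom rail of each open corridor.
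\end{definition}

The drawing of $H$ is plane. Each vertex has at most one nonvertical edge on its left and at most one on its right, and there are fewer than $12h$ anchors. Distances in $H$ equal distances in $G$. To see this, note that a shortest grid path between junction cells follows a sequence of corridors with distinct ends. By Lemma~\ref{lem:chain}, each traversal can be replaced at no extra cost by a rail or bypass and vertical moves in the two junctions.

Give the junctions distinct integer \emph{ranks} $1,2,\ldots$, and let $w(v)$ be the rank of the junction containing $v$. A vertex $v$ is a \emph{record} of $u$ if a straight sequence of rails, possibly empty, leads from $u$ to $v$, and $v$ has the smallest rank on it. Let $\Rec(u)$ be the set of records of $u$.

\begin{lemma}[Records]\label{lem:records}
If $u\in\Rec(a)$, then $\Rec(u)\subseteq\Rec(a)$. The ranks can be chosen so that $|\Rec(u)|=O(\log h)$ for every $u$.
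\end{lemma}

\begin{proof}
A record $v\ne u$ of $u$ has smaller rank than every vertex from $a$ to $u$ and every other vertex from $u$ to $v$. These stretches cover the one from $a$ to $v$, so $v\in\Rec(a)$.

The sequence of junctions met by following rails from $u$ depends only on the junction of $u$, the direction, and the position of $u.y$ among the $O(h)$ anchor rows. There are thus $O(h^2)$ sequences, each with $q<2h$ distinct junctions. Under uniformly random ranks, the $i$th junction is a record with probability $1/i$, independently for different $i$. The number $\xi$ of records satisfies $\mathbb E[2^\xi]=\prod_{i\le q}(1+1/i)=q+1$. By Markov's inequality and a union bound, with probability at least $1/2$ every sequence has at most $3\log_2h+O(1)$ records.
\end{proof}

\paragraph{Tie-Breaking}
Fix such ranks and a sufficiently small $\delta>0$. Lengthen each vertical edge by $\delta$ times the rank of its junction, and lengthen the $i$th edge of $H$ by a further $\delta^22^{-i}$. Any two vertices are now joined by a unique shortest path $\pi(u,u')$. It is shortest for the original lengths, and among all such walks it minimizes the total rank of its vertical edges. A \emph{bend} is an interior vertex of a path at which exactly one of the two path edges is vertical.

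\begin{lemma}[Bends]\label{lem:bend}
Let $v$ be a bend of $\pi(u,u')$. Follow the path from $v$ in the direction of its nonvertical edge until the first anchor or endpoint $z$, where $z=v$ is allowed. Then only rails are traversed, and $v\in\Rec(z)$.
\end{lemma}

\begin{proof}
Assume that $v$ is not an anchor, and stop at the first vertex $z$ that is an anchor, an endpoint, or another bend. Each traversed edge is nonvertical and starts at a non-anchor. It is therefore a rail with parallel rails directly above and below it.

Suppose that a vertex $x$ of this stretch has $w(x)<w(v)$. Shift the rails between $v$ and $x$ by one row, so that the vertical edge at $v$ is taken at $x$ instead. The original length is unchanged and the total rank decreases, a contradiction. Hence $v\in\Rec(z)$, and $w(v)<w(z)$. If $z$ were a bend, the same exchange at $z$ would give $w(z)<w(v)$. So $z$ is an anchor or an endpoint.
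\end{proof}

\begin{definition}[Terminals, Links, and Gateways]
The set of \emph{terminals} is $P=\bigcup_{a}\Rec(a)$, over all anchors $a$. A \emph{link} is a shortest path between two distinct terminals that has no terminal in its interior. The set $\Gate(u)$ contains, for each $v\in\Rec(u)$ and each of the four directions, the first terminal reached from $v$ without a bend, if there is one. This may be $v$ itself.
\end{definition}

\begin{lemma}[Sparsity and Access]\label{lem:access}
There are $O(h\log h)$ links. Moreover, any two vertices $u,u'$ of $H$ satisfy one of the following.
\begin{enumerate}
\item[(a)] The path $\pi(u,u')$ contains a terminal, its first terminal is in $\Gate(u)$, and its last is in $\Gate(u')$.
\item[(b)] The path $\pi(u,u')$ visits some $v\in\Rec(u)$ and then some $v'\in\Rec(u')$ of the same junction, possibly with $v=v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
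By Lemmas~\ref{lem:records} and~\ref{lem:bend}, a shortest path between terminals bends only at terminals. A link therefore has no bend, and is determined by its first vertex and first edge. This gives at most $2|P|=O(h\log h)$ links.

Suppose that $\pi(u,u')$ contains an anchor, and let $p$ be its first terminal. Let $v$ be a bend before $p$. If the nonvertical edge at $v$ pointed toward $u'$, Lemma~\ref{lem:bend} would make $v$ a record of an anchor, and hence a terminal. So it points toward $u$. No anchor precedes $p$, so $v\in\Rec(u)$ and only rails precede $v$. Thus at most one bend precedes $p$, and $p\in\Gate(u)$. By symmetry, (a) holds.

If the path contains no anchor, Lemma~\ref{lem:bend} joins each bend to an endpoint by rails. The path then consists of rails, vertical edges, and rails, where each part may be empty. If the vertical part is nonempty, its ends satisfy (b). Otherwise, take $v=v'$ to be the vertex of smallest rank.
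\end{proof}

\section{Key-Interval Labels}

The rail graph can be arbitrarily large compared with $h$, and its links may cross quadratically often. The labels rest on the following theorem, in which neither quantity appears.

\begin{theorem}[Hubs from Few Links]\label{thm:hubs}
Let $H$ be any finite connected undirected plane graph with positive edge lengths and unique shortest paths $\pi(\cdot,\cdot)$. Let $P$ be any set of vertices, called terminals, and let $m$ be the number of links. There are sets $\Lambda(s)\subseteq V(H)$ of size $O(1+\sqrt m\log^2m)$ such that $\Lambda(s)\cap\Lambda(t)$ contains a vertex of $\pi(s,t)$ for all $s,t\in P$.
\end{theorem}

We first describe the labels, and then prove the theorem in the following two subsections.

\subsection{Algorithm Description}

\paragraph{Global States}
A cell of a junction is its own \emph{exit}. For a cell $s$ in a pocket, each edge attaching the pocket to a junction determines a unique simple chain from the interval of $s$ through that edge. The end of the greedy path from $s$ along this chain is an exit of $s$. Each cell has at most two exits. For every exit $e$, we add to $L(s)$ the set
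\[
\Rec(e)\;\cup\bigcup_{p\in\Gate(e)}\Lambda(p),
\]
where $\Lambda$ is given by Theorem~\ref{thm:hubs} for the rail graph. All these cells lie in junctions, and hence in key intervals.

\paragraph{Local States}
In each pocket that contains a key interval, choose a key interval $K$ whose removal leaves subtrees with at most half of the key intervals each. To find one, take a centroid of the tree with unit weights on the key intervals. If the centroid is not key, move to a nearest key interval. The move preserves the property because non-key intervals have degree at most two, by (F1). Every cell of the tree adds to its label the end of its greedy path to $K$, which is the cell itself if it lies in $K$. Then recurse on the subtrees.

\paragraph{Query}
If $s$ and $t$ lie in the same non-key component, return $\CM(s,t)$. Otherwise, evaluate \eqref{eq:query}. With the states sorted by interval and row, this is one merge of the two lists with running minima, and takes time linear in the label sizes.

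\subsection{Ports and Forks}

In this subsection and the next, $H$ and $P$ are as in Theorem~\ref{thm:hubs}, with $|P|\ge2$, and $d$ is the distance in $H$. Let $\deg(u)\ge1$ be the number of links ending at the terminal $u$. Fix a connected induced subgraph $X$ that contains a terminal, and a shortest path $Q$ of $X$. Put
\[
\mu=\sum_{u\in P\cap X}\deg(u),\qquad \lambda=\lceil\log_2\mu\rceil+1 .
\]

An ordered pair $(s,t)$ of terminals is \emph{active} if $\pi(s,t)$ lies in $X$ and meets $Q$. Its \emph{landing vertex} is the first vertex of $\pi(s,t)$ on $Q$. If $s\notin Q$, the prefix up to the landing vertex is an \emph{approach} from $s$, and the last edge of that prefix is the \emph{port} of the pair. An approach is determined by its start and its port. If it passes through a terminal $u\notin Q$, its remainder is an approach from $u$.

Each port is the first edge entering $Q$ on some link directed away from a terminal of $X-Q$. Hence there are at most $\mu$ ports, and at most $\mu$ landing vertices, including the terminals on $Q$. List the ports in their cyclic order around $Q$, from an arbitrary start, and halve the list recursively down to single ports. The resulting sublists are \emph{blocks}. They form a binary tree with at most $\lambda$ levels.

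\begin{definition}[Splitting Terminal]
The \emph{first step} of an approach is its prefix up to the next terminal or up to $Q$, whichever comes first. A terminal $u\in X-Q$ \emph{splits} a block $B$ if two approaches from $u$ with ports in $B$ have different first steps.
\end{definition}

Given an approach from $s$ with port in $B$, let $\rho_B(s)$ be its first terminal that splits $B$, or its landing vertex if there is none. Two such approaches agree until they reach a terminal that splits $B$. Thus $\rho_B(s)$ does not depend on the approach, and it splits $B$ whenever $s$ uses two different ports of $B$. This device adapts the tree contraction of \citet{das}, and the next lemma is a version of the contiguity property of \citet{klein}.

\begin{lemma}[Few Splits]\label{lem:splits}
There are at most $\lambda\mu$ pairs $(B,u)$ such that $u$ splits $B$.
\end{lemma}

\begin{proof}
Color the ports used by $u$ by the first steps of their approaches. There are at most $\deg(u)$ colors. Consider two ports of one color and two ports that do not have that color. The first two approaches share a step ending at a terminal $u'\notin Q$. Their parts from $u'$ onward, without the landing vertices, form a connected set $Y_1$. The other two approaches, without their landing vertices, form a connected set $Y_2$. The sets are disjoint, since the shortest path from $u$ to any vertex of $Y_1$ begins with the step to $u'$. By (F3) with $Y=Q$, the two pairs do not alternate.

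Each color is therefore cyclically contiguous among the ports of $u$, and the color changes at most $\deg(u)$ times along the list. A block split by $u$ contains such a change. Hence $u$ splits at most $\deg(u)$ blocks on each level.
\end{proof}

\begin{definition}[Fork]
Let $B$ be a block with children $B_1,B_2$, and let $v\notin Q$ be a vertex. A \emph{fork at $(B,v)$} is a triple $(s,t_1,t_2)$ such that, for $i=1,2$, the pair $(s,t_i)$ is active, its port lies in $B_i$, and its approach contains $v$. Two forks $(s,t_1,t_2)$ and $(s',t_1',t_2')$ at $(B,v)$ are \emph{independent} if none of the four paths $\pi(s,t_i')$ and $\pi(s',t_i)$ contains $v$.
\end{definition}

The next lemma takes the place of a small separator. It shows that sources cannot branch at the same place in large numbers without sending one another's targets through it. The connectivity of the two regions in its proof is the standard property of graph Voronoi cells, as used by \citet{cabello} and \citet{lp}.

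\begin{lemma}[Fork Exclusion]\label{lem:fork}
No three forks at $(B,v)$ are pairwise independent.
\end{lemma}

\begin{proof}
Let $T$ be the shortest-path tree of $H$ rooted at $v$. Order the vertices cyclically by their first visits on a clockwise tour around $T$. For any subtree $Y$ containing $v$, the subtrees hanging from $Y$ are contiguous in this order, and they appear in the order of their edges around $Y$. The \emph{sign} of a fork $(s,t_1,t_2)$ is the orientation of the three distinct vertices $(t_1,s,t_2)$ in this order. It suffices to show that independent forks $(s,t_1,t_2)$ and $(s',t_1',t_2')$ have opposite signs.

Define
\[
\varphi(x)=\bigl(d(s,x)-d(s,v)\bigr)-\bigl(d(s',x)-d(s',v)\bigr).
\]
By the triangle inequality, $\varphi$ never increases along a shortest path toward $s$, and never decreases along a shortest path toward $s'$. Hence the sets $Y_-=\{\varphi<0\}$ and $Y_+=\{\varphi>0\}$ are connected. Since $\pi(s',t_i')$ contains $v$ and $\pi(s,t_i')$ does not,
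\[
\varphi(t_i')=d(s,t_i')-d(s,v)-d(v,t_i')<0 .
\]
It follows that $A=\{s,t_1',t_2'\}\subseteq Y_-$. Symmetrically, $A'=\{s',t_1,t_2\}\subseteq Y_+$. In particular, the four targets are distinct.

Let $Y$ be the maximal subtree of $T$ that contains $v$ and on which $\varphi=0$. For $x\in A$, the path $\pi(v,x)$ either leads toward $s$ or continues a shortest path from $s'$. So $\varphi$ never increases along it, and it leaves $Y$ by an edge into $Y_-$. Likewise, the path to each vertex of $A'$ leaves $Y$ by an edge into $Y_+$. By (F3),
\begin{equation}\label{eq:alt1}
\text{no pair from $A$ alternates with a pair from $A'$.}
\end{equation}

Next, let $Y'$ be the union of the approaches from $v$ toward the four targets, without their landing vertices. This is a subtree of $T$ disjoint from $Q$, and each target hangs from it by its port. After contracting $Y'$ and $Q$, these ports are parallel edges, so their cyclic order around $Y'$ is the reverse of their order around $Q$. The ports of $t_1,t_1'$ lie in $B_1$ and those of $t_2,t_2'$ lie in $B_2$. Therefore
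\begin{equation}\label{eq:alt2}
\{t_1,t_1'\}\text{ does not alternate with }\{t_2,t_2'\}.
\end{equation}
This also holds if one of the pairs shares a port, since that pair then lies in a hanging subtree which avoids the other pair.

By \eqref{eq:alt1} and \eqref{eq:alt2}, the cyclic order of the targets is $(t_1,t_1',t_2',t_2)$ or its reverse. By \eqref{eq:alt1}, the vertices $s$ and $t_1'$ lie on the same arc between $t_1$ and $t_2$. So the first fork has the sign of $(t_1,t_1',t_2)$. In the same way, $s'$ and $t_1$ lie on the same arc between $t_1'$ and $t_2'$, so the second fork has the sign of $(t_1',t_1,t_2')$. These two orientations are opposite.
\end{proof}

\subsection{Hub Selection}

We select hubs for the active pairs in rounds. Initially, $S$ is the set of terminals in $X-Q$, so $|S|\le\mu$. Rounds continue while $S$ is nonempty.

\paragraph{One Round}
Let $\ell=|S|/\sqrt\mu$. For a terminal $t\in X$, a block $B$, and a vertex $v$, define
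\[
S_t(B,v)=\{s\in S:\ (s,t)\text{ is active, its port lies in }B,\text{ and }\rho_B(s)=v\}.
\]
Call $(B,v)$ \emph{heavy for $t$} if $|S_t(B,v)|>\ell$. Every terminal $t\in X$ stores the vertex $v$ of each of its heavy pairs.

For each active pair $(s,t)$ with $s\in S$, descend the block tree from the root toward the port of the pair. Stop at the first block $B$ for which $(B,\rho_B(s))$ is heavy for $t$, or at the leaf if there is none. Let $D(s)$ be the subtree of blocks visited by all descents of $s$. We say that $s$ \emph{branches} at $B$ if both children of $B$ lie in $D(s)$.

A source that branches at no more than $16\lambda\sqrt\mu$ blocks is \emph{finished}. It stores $\rho_B(s)$ for all $B\in D(s)$, marks the landing vertices of the single-port blocks in $D(s)$, and is removed from $S$ at the end of the round.

\paragraph{Hubs on the Path}
After the last round, each terminal on $Q$ marks itself. Build a balanced binary search tree on all landing vertices, ordered along $Q$. Each terminal stores its marked vertices and their ancestors in this tree.

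\begin{lemma}[Progress]\label{lem:progress}
Each round finishes at least half of $S$.
\end{lemma}

\begin{proof}
Fix $(B,v)$, and let $F$ be the set of sources that branch at $B$ and have $\rho_B(s)=v$. Suppose that $F$ is nonempty. Then $v$ splits $B$. For each $s\in F$, choose targets $t_1,t_2$ whose descents enter $B_1$ and $B_2$. The triple $(s,t_1,t_2)$ is a fork at $(B,v)$. Neither descent stopped at $B$, so $|S_{t_i}(B,v)|\le\ell$ for $i=1,2$.

Form a graph on $F$ by joining each $s$ to the other members of $F$ in $S_{t_1}(B,v)\cup S_{t_2}(B,v)$. Both sets contain $s$, so each source contributes at most $2\ell-2$ edges. The average degree is thus at most $4\ell-4$.

Nonadjacent sources $s,s'$ have independent forks. Indeed, suppose that $\pi(s',t_i)$ contains $v$. It is then the concatenation of $\pi(s',v)$, which lies in $X-Q$, and $\pi(v,t_i)$, which is a suffix of $\pi(s,t_i)$. So $(s',t_i)$ is active and has the same port as $(s,t_i)$. This gives $s'\in S_{t_i}(B,v)$, contradicting nonadjacency. The case of $\pi(s,t_i')$ is symmetric.

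By Tur\'an's theorem, the graph has an independent set of size at least $|F|/(4\ell-3)$. Lemma~\ref{lem:fork} therefore gives $|F|\le8\ell$. By Lemma~\ref{lem:splits}, the total number of branchings over all sources is at most
\[
8\ell\cdot\lambda\mu=8\lambda\sqrt\mu\,|S|.
\]
Hence at most half of the sources branch more than $16\lambda\sqrt\mu$ times.
\end{proof}

\begin{lemma}[Coverage]\label{lem:cover}
Each terminal of $X$ stores $O(\lambda^2\sqrt\mu)$ vertices. For every active pair $(s,t)$, some vertex of $\pi(s,t)$ is stored by both $s$ and $t$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:progress}, there are at most $\lambda$ rounds. For a fixed $t$, the sets $S_t(B,v)$ of one level are disjoint, so $t$ has at most $\lambda\sqrt\mu$ heavy pairs per round. When $s$ finishes, $D(s)$ has $O(\lambda\sqrt\mu)$ leaves and hence $O(\lambda^2\sqrt\mu)$ blocks. Each of its $O(\lambda\sqrt\mu)$ marked vertices has $O(\lambda)$ ancestors. This proves the size bound.

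Let $a$ and $b$ be the landing vertices of $(s,t)$ and $(t,s)$. If $s\notin Q$, consider the descent of $(s,t)$ in the round in which $s$ finishes. If it stops at a block $B$ with $(B,\rho_B(s))$ heavy for $t$, both terminals store $\rho_B(s)$, and we are done. Otherwise $s$ marks $a$, as it also does when $s\in Q$. By symmetry, we may assume that $t$ marks $b$.

The part of $\pi(s,t)$ from $a$ to $b$ lies in $X$, and $Q$ is shortest in $X$. By uniqueness, this part is the subpath of $Q$ from $a$ to $b$. It contains the lowest common ancestor of $a$ and $b$ in the search tree, which both terminals store.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hubs}]
The case $|P|\le1$ is trivial. We use the following separator lemma (\citealp[proof of Lemma~2]{lt}; see also \citealp{thorup}). In a connected planar graph with nonnegative vertex weights, every rooted spanning tree has two root paths whose removal leaves components of at most two thirds of the total weight.

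Give each terminal $u$ the weight $\deg(u)$, give other vertices weight zero, and start with $X=H$. Apply the separator lemma to a shortest-path tree of $X$. Select hubs for each of the two paths, delete both paths, and recurse on the components that contain terminals.

Any path $\pi(s,t)$ meets a deleted path of the last subgraph that contains it, so Lemma~\ref{lem:cover} covers the pair. A terminal belongs to at most one subgraph at each depth $i$, and that subgraph has $\mu\le2m(2/3)^i$. Summing the bounds $O(\sqrt\mu\log^2m)$ over $i$ gives $O(\sqrt m\log^2m)$.
\end{proof}

\section{Theoretical Properties}

We now prove that the labels are exact and small, that the square root is necessary, and that no abstraction of small treewidth could have produced it.

\begin{theorem}[Exactness and Size]\label{thm:main}
Every connected map with $h$ obstacles and $\kappa$ key intervals has an exact profile labeling with $O(\sqrt h\log^{7/2}h+\log\kappa)$ states per cell.
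\end{theorem}

\begin{proof}
A cell has $O(\log\kappa)$ local states. Each of its at most two exits has $O(\log h)$ records and gateways. By Lemma~\ref{lem:access} and Theorem~\ref{thm:hubs}, each gateway contributes $O(\sqrt{h\log h}\,\log^2h)$ states. This gives the size bound.

We show that \eqref{eq:query} holds whenever some shortest $s$--$t$ path $\pi^\star$ meets a key interval. This includes all pairs that do not lie in one non-key component.

First suppose that $\pi^\star$ avoids the junctions. Its intervals then form a simple path in one pocket. Let $K$ be the first of them to be chosen in the recursion for local states. At that moment $\pi^\star$ lies in the current subtree, so $s$ and $t$ store the ends $v,v'\in K$ of their greedy paths. Let $x\in K$ be a cell of $\pi^\star$. By Lemma~\ref{lem:chain}(a),
\[
\C(s,t)\ge\C(s,v)+|v.y-x.y|+|x.y-v'.y|+\C(v',t),
\]
which is at least the term of $v,v'$ in \eqref{eq:query}.

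Otherwise, let $x$ and $x'$ be the first and last junction cells of $\pi^\star$. By Lemma~\ref{lem:chain}(a), some exit $e$ of $s$ lies on a shortest path from $s$ to $x$. Likewise, some exit $e'$ of $t$ lies on a shortest path from $x'$ to $t$. Hence
\[
\C(s,t)=\C(s,e)+\C(e,e')+\C(e',t).
\]
Apply Lemma~\ref{lem:access} to $e,e'$. In case (a), let $p,p'$ be the first and last terminals of $\pi(e,e')$. Then $\Lambda(p)\cap\Lambda(p')$ contains a vertex of $\pi(p,p')$. This vertex belongs to both labels and lies on a shortest $s$--$t$ path. In case (b), the states $v\in L(s)$ and $v'\in L(t)$ lie in one interval and occur in this order on a shortest $s$--$t$ path. In both cases some term of \eqref{eq:query} equals $\C(s,t)$.
\end{proof}

A state occupies $O(\log n)$ bits. The construction takes expected time polynomial in $n$, and randomness is used only to choose the ranks.

\begin{corollary}[Grid Hub Labels]
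Every connected map has a hub labeling with $O(\sqrt h\log^{7/2}h+\log^2n)$ hubs per cell.
\end{corollary}

\begin{proof}
Each non-key component is a path in $R$. Halve it recursively, and let each cell store the end of its greedy path to every middle interval chosen in a part containing the cell. By the first case of the preceding proof, these $O(\log n)$ further states handle shortest paths that meet no key interval.

States taken from the sets $\Lambda(p)$ are needed only with $v=v'$, so they are already hubs. Replace each of the other $O(\log n)$ states by itself and its ancestors in a balanced search tree on the cells of its interval. The lowest common ancestor of $v$ and $v'$ lies between them.
\end{proof}

\begin{corollary}[Visibility Graphs]
Let a connected polygonal domain have a visibility graph with $m$ edges. The Euclidean shortest-path distances between its vertices have hub labels of size $O(\sqrt m\log^2m)$, with hubs at points of the domain.
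\end{corollary}

\begin{proof}
Let $H$ be the arrangement of the visibility edges, with lengths perturbed slightly to break ties, and let $P$ be the vertices of the domain. A shortest path of $H$ between terminals is a Euclidean shortest path, so it turns only at terminals. Every link is therefore a visibility edge, and Theorem~\ref{thm:hubs} applies.
\end{proof}

The lower bound carries the weighted-grid constructions of \citet{gppr} and \citet{ad} over to maps.

\begin{theorem}[Near-Optimality]
Let $h=(q-1)^2$ with $q\ge4$. Any scheme that computes exact distances from the labels of the two endpoints alone needs a label of $\Omega(\sqrt h\log h)$ bits on some map with $h$ obstacles and $h^{O(1)}$ cells. In particular, exact profile labelings and hub labelings need $\Omega(\sqrt h)$ entries at some cell of some such map.
\end{theorem}

\begin{proof}
Place a $q\times q$ lattice of cells at spacing $\Delta=q^6$. Join lattice neighbors by passages of width one, and block all other cells. Each passage has a detour in its middle: it moves $b$ cells sideways, two cells forward, and $b$ cells back. Its length is then $\Delta+2b$. In lattice column $j$, take $b=(q-j+1)q^2$. In lattice row $i$ between columns $j$ and $j+1$, take an arbitrary $b=b_{ij}\in\{1,\ldots,q\}$. Since $b\le q^3<\Delta/4$, the detours do not touch, and the map has $(q-1)^2$ obstacles.

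Let $s_i$ be the lattice cell in row $i$ and column $1$, and let $t_j$ be the one in row $q$ and column $j$. A route from $s_i$ to $t_j$ that is not monotone in the lattice uses at least two extra passages. These cost more than all detours of a monotone route, because $2\Delta>4q^4$. Now compare the route along row $i$ and down column $j$ with any other monotone route. The latter uses a vertical passage left of column $j$, paying at least $2q^2$ more, and saves at most $2(q-1)^2$ on horizontal passages. Hence
\[
\C(s_i,t_j)=c_{ij}+2\sum_{j'<j}b_{ij'},
\]
where $c_{ij}$ does not depend on the choices made.

The $2q$ labels of these cells thus distinguish $q^{q(q-1)}$ maps, so one of them has $\Omega(q\log q)$ bits. A state or hub takes $O(\log q)$ bits on these maps, which gives the second claim.
\end{proof}

\begin{theorem}[No Abstraction of Small Treewidth]
For every sufficiently large $h$, there is a map with $h$ single-cell obstacles such that every undirected graph with nonnegative edge lengths that contains the key points and preserves their distances has treewidth $\Omega(h)$.
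\end{theorem}

\begin{proof}
For a permutation $\sigma$ of $\{1,\ldots,h\}$, block the cells $(4i,4\sigma(i))$ of the square $\{0,\ldots,4h+4\}^2$. The cell $p_i=(4i,4\sigma(i)-1)$ ends an interval whose two neighbors extend further down, so it is a key point by the rule of \citet{sui}. Row $4\sigma(i)-1$ and column $4i+1$ are entirely free, and hence $\C(p_i,p_j)=\CM(p_i,p_j)$.

Suppose that a graph of treewidth $\tau$ preserves these distances. We may assume that it is connected. It has a set $Z$ of at most $\tau+1$ vertices whose removal leaves at most $h/2$ of the $p_i$ in each component. Group the components, and the $p_i$ in $Z$, into two colors so that each color has at least $h/3$ of the $p_i$. Every path between differently colored points meets $Z$.

Let $d$ be the distance in this graph. Place each vertex $z$ at the point $(x,y)$ of the plane given by
\[
x\pm y=\min_i\bigl(p_i.x\pm p_i.y+d(p_i,z)\bigr).
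\]
This fixes every $p_i$. Both right-hand sides are 1-Lipschitz in $z$, and $|x|+|y|=\max(|x+y|,|x-y|)$. So Manhattan distances between the placed vertices are at most their graph distances. A vertex on a shortest $p_i$--$p_j$ path is therefore placed in the bounding box of $p_i$ and $p_j$.

A point lies in at most two boxes of pairs that are consecutive in column order, and in at most two for row order. The color thus changes at most $2\tau+2$ times in each of the two orders.

For large $h$, at most $2^{0.3h}$ binary strings of length $h$ have at most $h/20$ changes. Fix a coloring in column order with at least $h/3$ points of each color. For a random $\sigma$, its string in row order is uniform among at least $\binom h{\lceil h/3\rceil}\ge2^{0.9h}$ strings. The probability that some such coloring has at most $h/20$ changes in both orders is at most $2^{0.6h-0.9h}<1$. For some $\sigma$, therefore, $2\tau+2>h/20$.
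\end{proof}

\section{Conclusion and Future Work}

On unit-cost 4-connected maps, the number of arrival-cost profiles that a cell must keep in order to replace search is $\sqrt h$ in the worst case, up to a factor polylogarithmic in $h$ and an additive $O(\log\kappa)$. The upper bound holds even where every exact abstraction has linear treewidth, because planarity limits how shortest paths from different sources can fork at one vertex.

Our results are worst-case bounds. We have not implemented the labels or optimized their construction time. It remains open whether the factor $\log^{7/2}h$ can be removed, whether the labels can be built in time close to their size, and whether 8-connected maps admit a tie-breaking rule with equally few links.

\begin{thebibliography}{99}

\bibitem[Abboud and Dahlgaard(2016)]{ad}
Abboud, A.; and Dahlgaard, S. 2016. Popular Conjectures as a Barrier for Dynamic Planar Graph Algorithms. In \emph{Proc. FOCS}.

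\bibitem[Alstrup and Jensen(2026)]{aj}
Alstrup, S.; and Jensen, M.~V. 2026. Near-Optimal Distance Labeling for Unweighted Planar Graphs. arXiv:2612.41099.

\bibitem[Cabello(2019)]{cabello}
Cabello, S. 2019. Subquadratic Algorithms for the Diameter and the Sum of Pairwise Distances in Planar Graphs. \emph{ACM Trans. Algorithms}, 15(2).

\bibitem[Chen et~al.(2016)]{ciw}
Chen, D.~Z.; Inkulu, R.; and Wang, H. 2016. Two-Point $L_1$ Shortest Path Queries in the Plane. \emph{J. Comput. Geom.}, 7(1).

\bibitem[Chen et~al.(2000)]{ckt}
Chen, D.~Z.; Klenk, K.~S.; and Tu, H.-Y.~T. 2000. Shortest Path Queries among Weighted Obstacles in the Rectilinear Plane. \emph{SIAM J. Comput.}, 29(4).

\bibitem[Clarkson et~al.(1987)]{ckv}
Clarkson, K.~L.; Kapoor, S.; and Vaidya, P.~M. 1987. Rectilinear Shortest Paths through Polygonal Obstacles in $O(n(\log n)^2)$ Time. In \emph{Proc. SoCG}.

\bibitem[Cohen et~al.(2003)]{chkz}
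Cohen, E.; Halperin, E.; Kaplan, H.; and Zwick, U. 2003. Reachability and Distance Queries via 2-Hop Labels. \emph{SIAM J. Comput.}, 32(5).

\bibitem[Das et~al.(2022)]{das}
Das, D.; Kipouridis, E.; Probst Gutenberg, M.; and Wulff-Nilsen, C. 2022. A Simple Algorithm for Multiple-Source Shortest Paths in Planar Digraphs. In \emph{Proc. SOSA}.

\bibitem[Gavoille et~al.(2004)]{gppr}
Gavoille, C.; Peleg, D.; P\'erennes, S.; and Raz, R. 2004. Distance Labeling in Graphs. \emph{J. Algorithms}, 53(1).

\bibitem[Hetzel(1998)]{hetzel}
Hetzel, A. 1998. A Sequential Detailed Router for Huge Grid Graphs. In \emph{Proc. DATE}.

\bibitem[Kapoor et~al.(1997)]{kmm}
Kapoor, S.; Maheshwari, S.~N.; and Mitchell, J.~S.~B. 1997. An Efficient Algorithm for Euclidean Shortest Paths among Polygonal Obstacles in the Plane. \emph{Discrete Comput. Geom.}, 18(4).

\bibitem[Klein(2005)]{klein}
Klein, P.~N. 2005. Multiple-Source Shortest Paths in Planar Graphs. In \emph{Proc. SODA}.

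\bibitem[Kosowski et~al.(2019)]{kuv}
Kosowski, A.; Uzna\'nski, P.; and Viennot, L. 2019. Hardness of Exact Distance Queries in Sparse Graphs through Hub Labeling. In \emph{Proc. PODC}.

\bibitem[Li and Parter(2019)]{lp}
Li, J.; and Parter, M. 2019. Planar Diameter via Metric Compression. In \emph{Proc. STOC}.

\bibitem[Lipton and Tarjan(1979)]{lt}
Lipton, R.~J.; and Tarjan, R.~E. 1979. A Separator Theorem for Planar Graphs. \emph{SIAM J. Appl. Math.}, 36(2).

\bibitem[Rotbart and Adjiashvili(2026)]{ra}
Rotbart, N.; and Adjiashvili, D. 2026. Planar Distance and Routing Labels with $\widetilde O(n^{1/3})$ Bits. arXiv:2612.42316.

\bibitem[Sui(2026)]{sui}
Sui, T. 2026. Key-Interval A*: Accelerating Grid Pathfinding via Structural Abstraction. arXiv:2607.23393. Revised as \emph{Searching Only Where Paths Branch: Key-Interval Graphs for Optimal Four-Connected Grid Pathfinding}; statement numbers here refer to the version with the first title.

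\bibitem[Thorup(2004)]{thorup}
Thorup, M. 2004. Compact Oracles for Reachability and Approximate Distances in Planar Digraphs. \emph{J. ACM}, 51(6).

\bibitem[Wang(2019)]{wang}
Wang, H. 2019. A Divide-and-Conquer Algorithm for Two-Point $L_1$ Shortest Path Queries in Polygonal Domains. In \emph{Proc. SoCG}.

\end{thebibliography}

\end{document}
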